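\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}

\title{One-Switch and $n$-Switch Time Preferences\\ beyond Discounted Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Preferences have the $n$-switch property if any two sequences of dated outcomes, postponed by a common delay, are indifferent either at every delay or at no more than $n$ delays. Bell \cite{bell} and Anchugina \cite{anch} determined the one-switch preferences among those with a discounted utility (DU) representation. We obtain a characterisation without assuming DU or additivity. Suppose that utility is $C^\infty$ with positive marginal utilities, that zero outcomes are neutral, that utility tends to zero with delay, and that a common first outcome does not affect the ranking of what follows it. For every $n$, such recursive preferences have the $n$-switch property if and only if they are stationary or have an Uzawa--Epstein representation in which dates enter through at most $n+1$ functions $t^je^{-rt}$, $r>0$, spanning a shift-invariant space. We also show that the weak and strong $n$-switch properties coincide for additive utility whose terms are continuous in the date and vanish at infinity, and that they differ for recursive preferences.

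\bigskip\bigskip

Stationarity requires that postponing two sequences of dated outcomes by the same amount never changes their ranking. The one-switch property of Bell \cite{bell} allows the ranking to change once. Bell studied it for the DU model $\sum_iD(t_i)u(x_i)$. Anchugina \cite[Section 2.3]{anch} completed his classification: the property holds exactly when $D$ is a sum of two exponentials or a linear function times an exponential.

That theorem starts from a linear structure, as do the closest related classifications. Larger numbers of switches, and their link with sums of polynomials times exponentials, are familiar from expected utility theory \cite{bell, ab12}. Kartik, Lee and Rappoport \cite{klr} show that single crossing confines utility differences to the span of two functions, provided that the set of utility profiles is convex. Abbas and Bell \cite{ab15} give ordinal one-switch conditions for multiattribute outcomes. We know of no classification for sequences of dated outcomes in which the linear structure is not assumed.

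In this paper the linear structure is derived. We consider smooth recursive preferences, that is, those of Koopmans \cite{koop} with an aggregator that may depend on the date (Definition \ref{def:rec}). Our main result, Theorem \ref{thm:main}, says that they have the $n$-switch property if and only if they are stationary or are represented by
\begin{equation}\label{eq:UE}
\sum_{i=1}^k\beta(x_1)\cdots\beta(x_{i-1})\,v(x_i,t_i),
\end{equation}
where the functions $v(x,\cdot)$ lie in one shift-invariant space spanned by at most $n+1$ functions $t^je^{-rt}$ with $r>0$. Stationarity leaves the aggregator essentially arbitrary. By contrast, a departure from stationarity with a bounded number of switches forces it to be affine in continuation utility, on a suitable utility scale. To our knowledge this is new even for $n=1$. Outcome-dependent factors $\beta$ were introduced by Uzawa \cite{uzawa}, and Epstein \cite{epstein} derived them from stationarity and expected utility. No lotteries are used here.

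We also take up the question, raised in \cite{anch}, of whether the weak one-switch property, which counts only strict reversals, implies the strong one. Anchugina proved this when outcomes form a mixture set and utility is mixture linear. We prove it for every $n$ and every outcome set, when utility is a sum of terms $v(x_i,t_i)$ that are continuous in the date and vanish at infinity (Theorem \ref{thm:add}). It is false for smooth recursive preferences.

Section \ref{sec:pre} contains the definitions. Section \ref{sec:main} proves the main characterisation, beginning with sufficiency. Section \ref{sec:weak} treats the weak property, and Section \ref{sec:disc} comments on the assumptions.

\section{Preliminaries}\label{sec:pre}

We use the setting of \cite{anch}. Dates lie in $T=[0,\infty)$. Outcomes lie in $X=[0,\infty)$, except in Theorem \ref{thm:add}. Let
\[
\A_k=\{({\bf x},{\bf t})\in X^k\times T^k : t_1<\dots<t_k\},\qquad \A=\bigcup_{k\ge0}\A_k,
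\]
where $\A_0$ consists of the empty sequence $\emptyset$. For $a\in\A$, we write $a+\sigma$ for the result of adding $\sigma\ge0$ to every date, and $\lambda a$ for the result of multiplying every outcome by $\lambda\ge0$. A sequence \emph{begins after} $t$ if all its dates exceed $t$. If $b$ begins after the last date of $a$, their concatenation is $a\oplus b$. Throughout, $\succcurlyeq$ is a preference order on $\A$ and $n\ge0$ is an integer.

\begin{definition}\label{def:switch}
The order $\succcurlyeq$ has the \emph{$n$-switch property} if, for all $a,b\in\A$, the set $\{\sigma\ge0: a+\sigma\sim b+\sigma\}$ equals $T$ or has at most $n$ elements. It has the \emph{weak $n$-switch property} if there are no $a,b\in\A$ and $\sigma_0<\dots<\sigma_{n+1}$ such that the rankings of $a+\sigma_j$ and $b+\sigma_j$ are strict and alternate. It is \emph{stationary} if the ranking of $a+\sigma$ and $b+\sigma$ never depends on $\sigma$.
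\end{definition}

When utility is continuous in the delay, the first property implies the second. For $n=1$, the definition in \cite{anch} also asks that the ranking reverse at an isolated tie. By Lemma \ref{lem:exp}(a) below, all the one-switch preferences that we find satisfy this, so our characterisations hold under either definition.

\begin{definition}\label{def:rec}
The order $\succcurlyeq$ is \emph{smooth recursive} if it is represented by some $U\colon\A\to\R$ and the following conditions hold.
\begin{enumerate}[(R1)]
\item $U(\emptyset)=0$, and deleting a zero outcome does not change $U$.
\item On each $\A_k$, including its boundary points, $U$ is $C^\infty$ and $\partial U/\partial x_i>0$.
\item $U(a+\sigma)\to0$ as $\sigma\to\infty$, for each $a\in\A$.
\item If $a$ and $b$ begin after $t$, then $a\succcurlyeq b$ if and only if $(x,t)\oplus a\succcurlyeq(x,t)\oplus b$.
\end{enumerate}
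\end{definition}

Condition (R4) is the only separability assumption. The ranking of early outcomes may depend on later ones.

An \emph{exponential space} is a space of functions on $T$ of the form
\[
\operatorname{span}\{t^je^{-r_lt}: 1\le l\le p,\ 0\le j<m_l\},
\]
with distinct real $r_1,\dots,r_p$. It is \emph{decaying} if every $r_l$ is positive. A function has \emph{at most $n$ sign changes} if it does not take nonzero values of alternating sign at $n+2$ increasing points. The next lemma is classical; see \cite[Part V]{ps} and \cite{ak}.

\begin{lemma}\label{lem:exp}
\begin{enumerate}[(a)]
\item A nonzero member of an exponential space of dimension $d$ has at most $d-1$ zeros, counted with multiplicity.
\item A linear space $E$ of functions on $T$, each with at most $n$ sign changes, has dimension at most $n+1$.
\item If, in addition, the members of $E$ are continuous and $E$ is closed under the shifts $f\mapsto f(\cdot+h)$, $h\ge0$, then $E$ is an exponential space.
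\end{enumerate}
\end{lemma}

\begin{proof}
(a) Multiply by $e^{r_1t}$, differentiate, and use Rolle's theorem and induction on $d$.

(b) Any $n+2$ independent functions have a nonsingular matrix of values at some $n+2$ points. A linear combination of them therefore alternates in sign there.

(c) Finitely many point evaluations give coordinates on $E$, so the shifts form a continuous matrix semigroup $e^{hL}$. Thus $f'=Lf$ for $f\in E$. By comparing dimensions, $E$ is the solution space of $\chi(d/dt)f=0$, where $\chi$ is the characteristic polynomial of $L$. A nonreal root would put a function $e^{-rt}\cos\mu t$ with $\mu\ne0$ in $E$, which is impossible.
\end{proof}

\section{The $n$-switch property}\label{sec:main}

\subsection{$n$-switch utility functions}

\begin{definition}
A representation of the form \eqref{eq:UE} is an \emph{Uzawa--Epstein (UE) representation of order at most $d$} if $\beta>0$, $\beta(0)=1$, $v(0,\cdot)=0$, and all the functions $v(x,\cdot)$ lie in one decaying exponential space of dimension at most $d$.
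\end{definition}

\begin{proposition}\label{prop:suff}
If $\succcurlyeq$ is stationary or has a UE representation of order at most $n+1$, then it has the $n$-switch property.
\end{proposition}

\begin{proof}
The stationary case is immediate. In \eqref{eq:UE}, a delay does not affect the factors $\beta(x_i)$. Exponential spaces are closed under shifts, so the utility difference between $a+\sigma$ and $b+\sigma$ belongs to the given space as a function of $\sigma$. Apply Lemma \ref{lem:exp}(a).
\end{proof}

Both families extend beyond additive utility. For the first, take any smooth $w\colon[0,\infty)^2\to[0,\infty)$ with positive partial derivatives and $w(0,z)=z$. The recursion $U((x,t)\oplus b)=e^{-t}w(x,e^tU(b))$, $U(\emptyset)=0$, gives smooth recursive preferences with $U(a+\sigma)=e^{-\sigma}U(a)$.

For the second, take $\beta(x)=1+x$ and $v(x,t)=x(e^{-t}+e^{-2t})$. These preferences are smooth recursive, one-switch and not stationary. They are not additive, since appending a common positive outcome breaks a tie between two dated outcomes of different sizes.

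\subsection{The $n$-switch property and marginal utilities}\label{sec:marg}

For the rest of Section \ref{sec:main}, $\succcurlyeq$ is smooth recursive. Put
\[
I_t=\{U(b): b\text{ begins after }t\},\qquad \Omega=\{(t,z):t\in T,\ z\in I_t\}.
\]
Note that $I_{t'}\subseteq I_t$ when $t'>t$.

\begin{lemma}\label{lem:W}
Each $I_t$ is an interval $[0,M_t)$ with $0<M_t\le\infty$, and $\Omega$ is relatively open in $[0,\infty)^2$. There is a smooth function $W$ on $X\times\Omega$ such that
\[
U((x,t)\oplus b)=W(x,t,U(b))
\]
whenever $b$ begins after $t$. Moreover, $W(0,t,z)=z$, $W_x>0$, $W_z>0$ and $W(x,t,z)\in I_t$.
\end{lemma}

\begin{proof}
By (R4), $W$ is well defined, and (R1) gives $W(0,t,z)=z$. Let $(t,z)\in\Omega$. By (R1) and (R2), $z\ge0$ and some $b$ beginning after $t$ has $U(b)>z$. This $b$ also begins after every $t'$ near $t$. The map $\lambda\mapsto U(\lambda b)$ is a diffeomorphism from $[0,1]$ onto $[0,U(b)]$. This proves the claims about $I_t$ and $\Omega$. The identity $W(x,t',U(\lambda b))=U((x,t')\oplus\lambda b)$ gives smoothness and the signs of the derivatives. Finally, $W(x,t,z)<U((x,t+\varepsilon)\oplus b)\in I_t$ for small $\varepsilon>0$.
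\end{proof}

For $c=({\bf x},{\bf t})\in\A_k$, define on $I_{t_k+\sigma}$ the map
\[
g_c(\sigma,\cdot)=W(x_1,t_1+\sigma,\cdot)\circ\dots\circ W(x_k,t_k+\sigma,\cdot),
\]
and let $g_\emptyset(\sigma,z)=z$. For functions of $(\sigma,z)$, a prime denotes $\partial/\partial z$. Put
\[
F_c(\sigma)=U(c+\sigma)=g_c(\sigma,0),\qquad P_c(\sigma)=g_c'(\sigma,0)>0.
\]
We abbreviate the function $\sigma\mapsto g(\sigma,F(\sigma))$ to $g(\cdot,F)$. Then
\begin{equation}\label{eq:chain}
F_{c\oplus a}=g_c(\cdot,F_a),\qquad P_{c\oplus a}=g_c'(\cdot,F_a)\,P_a.
\end{equation}
Let $V(c)$ be the span of the functions $\partial_\theta F_c$, where $\theta$ runs over the $2k$ coordinates $x_i,t_i$ of $c$.

Until the end of the proof of Proposition \ref{prop:nec}, we assume the weak $n$-switch property and the following condition.
\begin{itemize}
\item[(N)] Two sequences that are indifferent at all sufficiently long delays are indifferent at every delay.
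\end{itemize}
Both assumptions follow from the $n$-switch property.

Every $f\in V(c)$ has at most $n$ sign changes. Indeed, $f$ is the derivative of $F_c$ in a direction $w^+-w^-$ with $w^\pm\in[0,\infty)^{2k}$. Moving the coordinates of $c$ by $\varepsilon w^\pm$ gives sequences $c^\pm_\varepsilon$ with $(F_{c^+_\varepsilon}-F_{c^-_\varepsilon})/\varepsilon\to f$ pointwise. Any strict alternation of $f$ therefore occurs in a utility difference.

By Lemma \ref{lem:exp}(b), $d=\max_{c\in\A}\dim V(c)$ satisfies $1\le d\le n+1$. Call $c$ \emph{regular} if $\dim V(c)=d$. The regular sequences form an open subset of each $\A_k$.

\begin{lemma}\label{lem:far}
There is $b\in\A$ such that $b+m$ is regular for every integer $m\ge0$.
\end{lemma}

\begin{proof}
Take a regular interior point of some $\A_k$. Choose $d$ coordinates and $d$ delays for which the Jacobian of $F$ is nonsingular. Varying these coordinates gives an open $d$-dimensional disc $\Sigma\subset\A_k$ on which $c\mapsto F_c$ is injective.

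Fix $m$ and a nonempty open set $O\subseteq\Sigma$. Consider the functions $c\mapsto F_c(\sigma)$ on $O$, for $\sigma\ge m$. Let $r$ be the largest dimension spanned by their differentials at a point of $O$. Near such a point, $r$ of the differentials are independent and span all the others. If $r<d$, a common level set of these $r$ functions contains a nonconstant smooth curve. Along it $F_c(\sigma)$ is constant for every $\sigma\ge m$, and hence, by (N), for every $\sigma$. This contradicts injectivity.

So $r=d$, and $O$ contains some $c$ with $c+m$ regular. The set of such $c$ is thus open and dense in $\Sigma$. Baire's theorem completes the proof.
\end{proof}

Fix this $b$ and write $b_m=b+m$. Let $E$ be the linear space of all pointwise limits of sequences $f_m\in V(b_m)$.

\begin{lemma}\label{lem:E}
Let $c\in\A$.
\begin{enumerate}[(a)]
\item For large $m$, $c\oplus b_m$ is regular. If $f_m\in V(c\oplus b_m)$ and $f_m\to f$ pointwise, then $f\in P_cE$.
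\item $V(c)\subseteq P_cE$, with equality when $c$ is regular.
\item $E$ is an exponential space of dimension $d$, and it contains a strictly positive function.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Differentiating \eqref{eq:chain} in the coordinates of $b_m$ gives
\[
V(c\oplus b_m)\supseteq g_c'(\cdot,F_{b_m})\,V(b_m).
\]
Equality holds because $d$ is maximal. By (R3), $F_{b_m}\to0$ pointwise. Hence the functions $f_m/g_c'(\cdot,F_{b_m})\in V(b_m)$ converge to $f/P_c$.

(b) For a coordinate $\theta$ of $c$, apply (a) to $(\partial_\theta g_c)(\cdot,F_{b_m})\to\partial_\theta F_c$. This gives the inclusion. The determinant of the values of $d+1$ members of $E$ at $d+1$ delays is a limit of vanishing determinants, so $\dim E\le d$. Hence $\dim E=d$, and equality holds for regular $c$.

(c) Since $E=V(b)/P_b$, its members are continuous and have at most $n$ sign changes. Its shift by $h$ is $V(b+h)/P_{b+h}$, which lies in $E$ by (b). Lemma \ref{lem:exp}(c) now applies. The function $\partial_{x_1}F_b/P_b$ is positive.
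\end{proof}

\begin{lemma}\label{lem:stat}
If $d=1$, then $\succcurlyeq$ is stationary.
\end{lemma}

\begin{proof}
By (R1), any two sequences can be written on common dates ${\bf t}$. Let $B$ exceed all their outcomes, and put $u_\sigma({\bf x})=U(({\bf x},{\bf t})+\sigma)$ on $[0,B]^k$. Since $d=1$, $\nabla u_\sigma$ is everywhere proportional to $\nabla u_0$.

Any two points of $(0,B)^k$ in a level set of $u_0$ are joined by a smooth path in that set. To construct it, let ${\bf y}(\tau)$ be the segment between them and consider the point with coordinates $B(y_i(\tau)/B)^\lambda$. As $\lambda$ runs from $0$ to $\infty$, $u_0$ falls from $u_0(B,\dots,B)$ to $0$ with negative derivative. The implicit function theorem gives the required $\lambda(\tau)$.

Thus $u_\sigma=\Phi\circ u_0$ on the open box, where $\Phi$ is the continuous, strictly increasing function determined by the diagonal of the closed box. By continuity, the identity holds on the closed box.
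\end{proof}

\subsection{Representation of recursive preferences with the $n$-switch property}

\begin{proposition}\label{prop:nec}
Let $\succcurlyeq$ be smooth recursive. If it has the weak $n$-switch property and satisfies (N), then it is stationary or has a UE representation of order at most $n+1$.
\end{proposition}

By Lemma \ref{lem:stat}, we may assume that $d\ge2$. The proofs in \cite{bell, anch} solve a linear difference equation for $D$. Here the scale on which utility is linear has first to be found. We regard changes in early outcomes as vector fields acting on continuation utility, and show that they lie in a finite-dimensional Lie algebra. Lemma \ref{lem:fin} adapts the prolongation argument for geometric structures of finite type \cite[Chapter I]{kob}. Lie algebras play a similar role for finite-dimensional families of forward rate curves \cite{bs, ft}.

For $h\ge0$, let $\Omega_h=\{(\sigma,z):\sigma\ge0,\ z\in I_{\sigma+h}\}$. This is the set of points $(\sigma,F_a(\sigma))$ with $a$ beginning after $h$. Define
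\[
\g_h=\{\eta\in C^\infty(\Omega_h):\ \eta(\cdot,F_a)\in P_aE\text{ for every $a$ beginning after }h\}.
\]
We identify $\eta$ with the vector field $\eta\,\partial_z$, so that $[\eta,\zeta]=\eta\zeta'-\zeta\eta'$. Restriction maps $\g_0$ into $\g_h$.

\begin{lemma}\label{lem:g}
\begin{enumerate}[(a)]
\item $\g_h$ is a Lie algebra and is closed under $\partial_\sigma$.
\item If all dates of $c$ are at most $h$, then $\partial_\theta g_c/g_c'\in\g_h$ for every coordinate $\theta$ of $c$.
\item If all dates of $c$ lie in $(0,h]$ and $\eta\in\g_0$, then $\eta(\sigma,g_c(\sigma,z))/g_c'(\sigma,z)$ belongs to $\g_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (b) and (c) follow from \eqref{eq:chain}, because $\partial_\theta F_{c\oplus a}$ and $\eta(\cdot,F_{c\oplus a})$ belong to $P_{c\oplus a}E$.

For (a), let $\eta,\zeta\in\g_h$, and first let $a\in\A_k$ be regular and begin after $h$. For all $c$ near $a$, a fixed set of $d$ partial derivatives of $F_c$ is a basis of $V(c)=P_cE$. Cramer's rule at $d$ suitable delays then gives a smooth vector field $Y_\eta$ near $a$ such that
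\[
Y_\eta F(\sigma)=\eta(\sigma,F(\sigma))\quad\text{for all }\sigma.
\]
Here $F(\sigma)$ denotes the function $c\mapsto F_c(\sigma)$. The field $Z=\sum_i\partial/\partial t_i$ satisfies $ZF=\partial_\sigma F$. By the chain rule,
\[
[Y_\eta,Y_\zeta]F=[\eta,\zeta](\cdot,F),\qquad [Y_\eta,Z]F=(\partial_\sigma\eta)(\cdot,F).
\]
At $a$, both left sides lie in $V(a)=P_aE$, as required. For an arbitrary $a$ beginning after $h$, apply this to $a\oplus b_m$ and pass to the limit by Lemma \ref{lem:E}(a).
\end{proof}

\begin{lemma}\label{lem:fin}
If $d\ge2$, then $\dim\g_0\le d+1$.
\end{lemma}

\begin{proof}
Write $\eta^{(j)}(\sigma)=\partial_z^j\eta(\sigma,0)$, and fix a positive function $D\in E$. Let $h$ be at least the last date of $b$. Taking $a=\emptyset$ shows that $\eta\mapsto\eta^{(0)}$ maps $\g_h$ into $E$. This map is onto, by Lemma \ref{lem:g}(b) with $c=b$.

\emph{Step 1: if $\eta\in\g_h$ and $\eta^{(0)}=0$, then $\eta^{(1)}$ is constant.} For $\zeta\in\g_h$ we have $[\zeta,\eta]^{(0)}=\zeta^{(0)}\eta^{(1)}$, so $\eta^{(1)}E\subseteq E$. The functions $(\eta^{(1)})^jD$, $0\le j\le d$, are therefore dependent. Thus the continuous function $\eta^{(1)}$ takes finitely many values, and is constant.

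\emph{Step 2: if also $\eta^{(1)}=0$, then $\eta^{(2)}=0$.} Now $[\zeta,\eta]^{(0)}=0$ and $[\zeta,\eta]^{(1)}=\zeta^{(0)}\eta^{(2)}$. By Step 1, $f\eta^{(2)}$ is constant for every $f\in E$. In particular, $\eta^{(2)}=C/D$ for a constant $C$. If $C\ne0$, every $f\in E$ is a multiple of $D$, contrary to $d\ge2$.

Put $J\eta=(\eta^{(0)},\eta^{(1)})$. By Step 1, $\dim J\g_h\le d+1$. By Step 2, $\eta^{(2)}$ is a linear function of $J\eta$. Hence $J[\zeta,\eta]$ is a bilinear function of $J\zeta$ and $J\eta$.

\emph{Step 3: $J$ is injective on $\g_0$.} Let $\eta\in\g_0$ satisfy $J\eta=0$, and let $c$ begin after $0$. Steps 1 and 2 hold for all large $h$, so take $h$ at least as large as every date of $c$. For $\lambda\in[0,1]$, put
\[
\eta_\lambda=\frac{\eta(\sigma,g_{\lambda c})}{g_{\lambda c}'},\qquad \omega_\lambda=\frac{\partial_\lambda g_{\lambda c}}{g_{\lambda c}'}.
\]
Both belong to $\g_h$ by Lemma \ref{lem:g}. Differentiation gives
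\[
\partial_\lambda\eta_\lambda=\omega_\lambda\eta_\lambda'-\eta_\lambda\omega_\lambda'=[\omega_\lambda,\eta_\lambda].
\]
Use finitely many point evaluations as coordinates on $J\g_h$. Then $J\eta_\lambda$ solves a homogeneous linear differential equation with continuous coefficients. Its initial value is $J\eta=0$, so $J\eta_1=0$. In particular, $\eta(\cdot,F_c)=0$. The graphs of these $F_c$ cover $\Omega_0$, so $\eta=0$.
\end{proof}

The next lemma is Lie's classification of vector fields on a line \cite[Chapter 2]{olver}. We include a proof because we need it on a whole interval.

\begin{lemma}[cf. \cite{olver}]\label{lem:lie}
Let $\h$ be a finite-dimensional Lie algebra of smooth vector fields on $I=[0,M)$ that contains a positive field. Then one of the following holds.
\begin{enumerate}[(a)]
\item There is a smooth $\varphi\colon I\to\R$, with $\varphi'>0$ and $\varphi(0)=0$, such that $\h$ is $\operatorname{span}\{\partial_\varphi\}$ or $\operatorname{span}\{\partial_\varphi,\varphi\partial_\varphi\}$.
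\item $\h$ is the pull-back, by an immersion $\varphi\colon I\to\R\mathbb P^1$, of the algebra $\mathfrak{sl}_2(\R)$ of projective vector fields.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a coordinate $y$, vanishing at $0$, in which the positive field is $\partial_y$. The coefficients of the fields in $\h$ are closed under differentiation. They therefore form the solution space of a constant-coefficient equation of order $m=\dim\h$, with $0$ as a characteristic root. The orders of vanishing at $0$ of its nonzero solutions are exactly $0,\dots,m-1$. The bracket of fields of distinct orders $i$ and $j$ has order $i+j-1$. For $m\ge2$ this gives $2m-4\le m-1$, so $m\le3$.

If $m=1$, take $\varphi=y$. If $m=2$, the space is spanned by $1,y$ or by $1,e^{\mu y}$, and we take $\varphi=y$ or $\varphi=(1-e^{-\mu y})/\mu$. If $m=3$, the orders show that brackets span $\h$. Then $\operatorname{ad}\partial_y$ has trace zero, and the equation is $f'''=\nu f'$. Take $\varphi=y$, $e^{\mu y}$ or $\tan(\mu y/2)$, according as $\nu$ is $0$, $\mu^2$ or $-\mu^2$ with $\mu>0$.
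\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
By Lemmas \ref{lem:g} and \ref{lem:fin}, $\delta=\partial_\sigma$ is a derivation of the finite-dimensional Lie algebra $\g_0$. Put $\rho\eta=\eta(0,\cdot)$, and let $\h=\rho\g_0$. This is a Lie algebra of vector fields on $I_0$. For fixed $z$, the functional $\ell_\sigma(\eta)=\eta(\sigma,z)$ satisfies $d\ell_\sigma/d\sigma=\ell_\sigma\circ\delta$. Hence
\begin{equation}\label{eq:flow}
\eta(\sigma,\cdot)=\rho(e^{\sigma\delta}\eta)\quad\text{on }I_\sigma.
\end{equation}
Lemma \ref{lem:g}(b) with $c=(x,0)$ shows that $\g_0$ contains the positive fields
\[
\xi_x(\sigma,z)=W_x(x,\sigma,z)/W_z(x,\sigma,z).
\]

These fields determine $W$. Fix $x$ and $(\sigma,z)\in\Omega$. For $s\in[0,x]$, define $\gamma(s)$ by $W(s,\sigma,\gamma(s))=W(x,\sigma,z)$. By Lemma \ref{lem:W}, there is a unique solution, and it lies in $[z,W(x,\sigma,z)]\subset I_\sigma$. Implicit differentiation gives
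\begin{equation}\label{eq:ode}
\frac{d\gamma}{ds}=-\xi_s(\sigma,\gamma),\qquad\gamma(x)=z,\qquad\gamma(0)=W(x,\sigma,z).
\end{equation}
We consider the two alternatives of Lemma \ref{lem:lie} in turn.

\emph{Case 1: alternative (a) holds.} By \eqref{eq:flow}, every $\eta\in\g_0$ has the form $(p(\sigma)+q(\sigma)\varphi)\partial_\varphi$, where $p=\varphi'(0)\eta^{(0)}\in E$. We claim that $q$ is constant. If $\dim\h=1$, then $q=0$. If $\dim\h=2$, then $\g_0$ contains a nonzero bracket, which has the form $f(\sigma)\partial_\varphi$ with $0\ne f\in E$. Bracketing it repeatedly with $\eta$ gives $fq^j\in E$ for all $j$. So $q$ satisfies a nontrivial polynomial equation away from the finitely many zeros of $f$. Being continuous, it is constant.

We may therefore write $\xi_s=(p_s(\sigma)+q_s\varphi)\partial_\varphi$, where $p_s\in E$ and $q_s\in\R$ depend smoothly on $s$. Put
\[
\beta(x)=\exp\int_0^xq_s\,ds,\qquad v(x,\sigma)=\int_0^x\beta(s)p_s(\sigma)\,ds.
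\]
By \eqref{eq:ode}, the derivative of $\beta(s)\varphi(\gamma(s))$ is $-\beta(s)p_s(\sigma)$. Integrating,
\[
\varphi(W(x,\sigma,z))=v(x,\sigma)+\beta(x)\varphi(z).
\]
Induction on the length of a sequence shows that $\varphi\circ U$ equals \eqref{eq:UE}. Each $v(x,\cdot)$ belongs to $E$ and tends to zero by (R3). The members of $E$ that tend to zero form a decaying exponential space, of dimension at most $d\le n+1$. This is the required representation.

\emph{Case 2: alternative (b) holds.} We derive a contradiction. The ideal $\ker\rho$ has a simple quotient, so it contains the radical of $\g_0$. A derivation of a finite-dimensional real Lie algebra preserves the radical, and every derivation of a semisimple one is inner \cite[Chapter III]{jac}. It follows that $\delta$ preserves $\ker\rho$ and induces an inner derivation of $\h\cong\mathfrak{sl}_2(\R)$.

By \eqref{eq:flow}, there is then a one-parameter subgroup $(H_\sigma)$ of $\mathrm{PSL}_2(\R)$ such that $\eta(\sigma,\cdot)$ corresponds under $\varphi$ to $(H_\sigma)_*\rho\eta$, for every $\eta\in\g_0$. By \eqref{eq:ode}, the curve $H_\sigma^{-1}\varphi(\gamma(s))$ follows the projective fields $-\rho\xi_s$, which do not involve $\sigma$. Let $G_x\in\mathrm{PSL}_2(\R)$ be their flow from $s=x$ to $s=0$. Then $\varphi(W(x,\sigma,z))=H_\sigma G_xH_\sigma^{-1}\varphi(z)$. With $o=\varphi(0)$, we obtain
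\begin{equation}\label{eq:mob}
\varphi(F_c(\sigma))=H_\sigma G_cH_\sigma^{-1}o,\qquad G_c=\prod_{i=1}^kH_{t_i}G_{x_i}H_{t_i}^{-1},
\end{equation}
where $G_c$ depends smoothly on $c$.

If every $H_\sigma$ fixed $o$, then $\varphi(F_c(\sigma))=H_\sigma\varphi(F_c(0))$, which would give $d=1$. So $\sigma\mapsto H_\sigma o$ is locally injective. If $\eta^{(0)}=0$, the projective field $\rho\eta$ vanishes at the infinitely many points $H_\sigma^{-1}o$, $\sigma\ge0$, and is zero. Hence $d\ge\dim\{\eta^{(0)}:\eta\in\g_0\}\ge3$. By \eqref{eq:mob}, the rank of $c\mapsto G_c$ is at least $\dim V(c)$. This map is therefore a submersion at regular interior points, and the elements $G_c$ fill some nonempty open subset of $\mathrm{PSL}_2(\R)$.

On the other hand, (R3) and \eqref{eq:mob} give, for every $c$ and $\tau$,
\[
H_\sigma G_cH_\sigma^{-1}(H_\tau o)=H_\tau\,\varphi(F_c(\sigma-\tau))\longrightarrow H_\tau o\qquad(\sigma\to\infty).
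\]
Projective maps that converge to the identity at three distinct points converge to the identity in the group. The absolute value of the trace is invariant under conjugation, so $|\operatorname{tr}G_c|=2$ for every $c$. This equation defines a set with empty interior, which is the desired contradiction.
\end{proof}

Propositions \ref{prop:suff} and \ref{prop:nec} combine to give our main result.

\begin{theorem}\label{thm:main}
Let $\succcurlyeq$ be smooth recursive and let $n\ge0$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\succcurlyeq$ has the $n$-switch property.
\item $\succcurlyeq$ has the weak $n$-switch property and satisfies (N).
\item $\succcurlyeq$ is stationary or has a UE representation of order at most $n+1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:one}
Smooth recursive preferences that are not stationary have the one-switch property if and only if they are represented by \eqref{eq:UE} with $\beta>0$ and either
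\begin{itemize}
\item $v(x,t)=u_1(x)e^{-r_1t}+u_2(x)e^{-r_2t}$, where $0<r_1<r_2$, or
\item $v(x,t)=(u_1(x)+u_2(x)t)e^{-rt}$, where $r>0$.
\end{itemize}
\end{corollary}

\section{The weak $n$-switch property}\label{sec:weak}

\subsection{The weak $n$-switch property and additive utility}

For additive utility, neither (N) nor smoothness is needed. The dimension count below is analogous to those in \cite{bell, klr}. Where those papers mix alternatives, we only repeat outcomes and move their dates. The result thus applies even to a single indivisible prize.

\begin{theorem}\label{thm:add}
Let $X$ be any nonempty set. Suppose that $\succcurlyeq$ is represented by $\sum_iv(x_i,t_i)$, where each $v(x,\cdot)$ is continuous and tends to zero at infinity. The following are equivalent.
\begin{enumerate}[(i)]
\item $\succcurlyeq$ has the $n$-switch property.
\item $\succcurlyeq$ has the weak $n$-switch property.
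\item The functions $v(x,\cdot)$ lie in one decaying exponential space of dimension at most $n+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:exp}(a) shows that (iii) implies (i), and continuity shows that (i) implies (ii). Assume (ii), and let $E$ now denote the span of the functions $v(x,t+\cdot)$. This space is closed under shifts, and its members are continuous and tend to zero. By Lemma \ref{lem:exp}, it suffices to show that they have at most $n$ sign changes.

Suppose that $f\in E$ alternates strictly at $\sigma_0<\dots<\sigma_{n+1}$. Put $\pi(x,t)=(v(x,t+\sigma_j))_{j}\in\R^{n+2}$. Each curve $\pi(x,\cdot)$ is continuous and tends to $0$. These curves and $0$ therefore form a connected set, and the additive group that it generates is connected. A closed connected subgroup of $\R^{n+2}$ is a linear subspace \cite[Chapter VII, \S1]{bour}. So the closure of this group contains $(f(\sigma_j))_j$.

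Consequently, some finite sum $\sum_i\pi(x_i,t_i)-\sum_l\pi(y_l,s_l)$ has strictly alternating coordinates. Increase the dates slightly so that they are distinct and the signs are unchanged. The two sums then come from two sequences that violate (ii).
\end{proof}

Taking $n=1$ and $v(x,t)=u(x)D(t)$ recovers the two families of discount functions in \cite{anch}.\footnote{The DU representation in \cite{anch} has $u$ continuous and strictly increasing with $u(0)=0$, and $D$ decreasing but not explicitly continuous. The $n$-switch property forces continuity. Each nonzero function in the span of the shifts of $D$ is a multiple of a utility difference, so it has at most $n$ zeros. The span is thus finite-dimensional, and the shifts act invertibly on it. They extend to a measurable, hence continuous, one-parameter matrix group.} It also shows that, for DU with continuous $D$, the weak and strong one-switch properties are equivalent without any mixture structure.

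Continuity matters for this equivalence. If $D(0)=1$ and $D(t)=e^{-t}/2$ for $t>0$, every utility difference has constant sign on $(0,\infty)$, so the weak one-switch property holds. Yet some differences vanish there and not at $0$.

\subsection{The weak $n$-switch property and recursive utility}

Condition (N) cannot be removed from Theorem \ref{thm:main}(ii). In the following example, a large and imminent outcome earns a bonus when little follows it.

\begin{proposition}\label{prop:ex}
There are smooth recursive preferences that have the weak one-switch property but do not have the $n$-switch property for any $n$.
\end{proposition}

\begin{proof}
Let $q\colon T\to[0,1]$ be smooth, nonincreasing, positive on $[0,1)$ and zero elsewhere. Let $\kappa\colon[0,\infty)^2\to[0,1]$ be smooth, with $\kappa(4,0)=0$ and $\kappa=1$ outside a compact subset of $(3,5)\times[0,1)$. Put
\[
\psi(s)=\varepsilon\int_s^\infty e^{-w}q(w)\,dw,\qquad W(x,t,z)=z+xe^{-t}+\psi\bigl(t+\kappa(x,e^tz)\bigr).
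\]
The last term is the bonus. It vanishes unless $t<1$, $x>3$ and $e^tz<1$. For small $\varepsilon>0$, we have $W_x>0$ and $W_z>0$ everywhere. The utility generated by $W$ from $U(\emptyset)=0$ then satisfies (R1)--(R4).

We claim that, for each $a=({\bf x},{\bf t})$, there is $\tau_a\ge0$ such that
\[
F_a(\sigma)=S_ae^{-\sigma}+\psi(\sigma+\tau_a),\qquad\text{where }S_a=\sum_jx_je^{-t_j}.
\]
If no index has $x_i>3$ and $t_i<1$, take $\tau_a=1$. Otherwise let $i$ be the last such index. Later outcomes earn no bonus at any delay. Nor does an earlier outcome $l$, because its continuation utility $z$ satisfies $e^{t_l+\sigma}z\ge x_ie^{t_l-t_i}>3/e>1$. The claim follows with $\tau_a=t_i+\kappa(x_i,\sum_{j>i}x_je^{t_i-t_j})$.

For any two sequences, labelled so that $\tau_a\le\tau_c$, the function
\[
e^\sigma\bigl(F_a(\sigma)-F_c(\sigma)\bigr)=S_a-S_c+\varepsilon\int_{\tau_a}^{\tau_c}e^{-w}q(\sigma+w)\,dw
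\]
is nonincreasing. This proves the weak one-switch property. However, for the dated outcomes $a=(4,0)$ and $c=(4e,1)$ we have $F_a-F_c=\psi$, which is positive for $\sigma<1$ and zero for all $\sigma\ge1$.
\end{proof}

\section{Discussion}\label{sec:disc}

The two time profiles found by Bell and Anchugina do not depend on the DU hypothesis. They govern all smooth recursive one-switch preferences that are not stationary. Corollary \ref{cor:one} identifies what else becomes possible: the two components may value outcomes differently, and each outcome may rescale the utility of everything after it. Allowing more switches enlarges the exponential space but adds no new kind of interaction between dates.

Condition (R4) cannot be dropped. Let $U=A+B^2$, where $A=\sum_ix_ie^{-t_i}$ and $B=\sum_ix_ie^{-2t_i}$. Then (R1)--(R3) hold, and so does the one-switch property, since $U(a+\sigma)=Ae^{-\sigma}+B^2e^{-4\sigma}$. Two indifferent positive outcomes at distinct positive dates have different values of $B$. Their tie is broken by a common delay, and also by a common earlier positive outcome. These preferences are therefore neither stationary nor of the form \eqref{eq:UE}.

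Our proof of Theorem \ref{thm:main} relies on smoothness, whereas Theorem \ref{thm:add} needs only continuity in the date. We have not determined whether continuity and strict monotonicity can replace (R2) in the recursive case.

\end{document}
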